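\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sy}{{\mathcal S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{A contracting medium can synchronize and count lossless harmonic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Identical nodes that share a medium are known to synchronize, whatever
the medium, if they are contracting. This paper asks whether the
contraction can reside in the medium alone. We consider $N\ge2$
identical planar Hamiltonian oscillators exchanging energy with one
damped scalar variable. No prescribed signal synchronizes them from a
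set of initial conditions of positive measure. Yet for a generic smooth
coupling the medium brings them to a common rest state, for every $N$
and every initial condition, with error $O(t^{-1/(2N-2)})$. For harmonic
oscillators with such a coupling we find the exact law. From almost
every initial condition, the nodes approach the vertices of a shrinking
regular $N$-gon of radius $(\kappa_Nt)^{-1/(2N-2)}$, with $\kappa_N$
explicit, and the medium oscillates at $N$ times their frequency. The
shared variable thus ends up displaying the size of the population.
\end{abstract}

\section{Introduction}

Many populations coordinate through a quantity that all of their members
produce and detect. Networks of this kind take their name from bacterial
quorum sensing, and they have mostly been studied for dissipative nodes
such as limit-cycle oscillators \citep{GES04,Kat08,SBM12,Rus17}. A
general result was obtained by \citet{RS10} for the model
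\begin{equation}\label{eq:RS}
\dot x_j=f(x_j,z,t),\quad j=1,\dots,N,\qquad
\dot z=g\big(z,\Psi(x_1,\dots,x_N),t\big).
\end{equation}
Using contraction theory \citep{LS98,WS05}, they showed that the nodes
synchronize exponentially if the virtual system $\dot y=f(y,z(t),t)$ is
contracting for every signal $z(t)$. Nothing is required of the medium.

Here we ask the opposite question. Suppose that the medium is
contracting and that the nodes dissipate nothing, so that the virtual
system preserves area. Can one fixed medium, of fixed dimension,
synchronize any number of such nodes? If so, how fast?

Two facts suggest that it cannot. By Liouville's theorem, no signal
$z(t)$ draws a set of initial states of positive area onto one
trajectory. Moreover, the medium cancels from the linearized equations
for the differences $x_j-x_l$, which leaves $2N-2$ undamped directions
at a rest state. We show that a scalar linear medium nevertheless
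succeeds for all $N$ at once, if the nodes are planar Hamiltonian
oscillators and the energy-conserving coupling is generic. The error is
$O(t^{-1/(2N-2)})$.

Our main result, Theorem~\ref{thm:law}, concerns harmonic oscillators
with such a coupling. Every solution that does not start synchronized
decays exactly like $t^{-1/(2m-2)}$ for some integer $m$ between $2$ and
$N$, and $m=N$ for almost every solution. With the node states written
as complex numbers, the medium removes the power sums $\sum x_j$,
$\sum x_j^2,\dots$ one after another, on ever longer time scales. What
remains is a regular $N$-gon. Thus the states converge to each other
while their phases become equally spaced.

Several lines of earlier work are related. Finitely many identical
systems can be steered by one input tailored to their initial states
\citep{AS20}, also in the Hamiltonian and volume-preserving cases
\citep{KPS25,AK26}. Feedback stabilization of ensembles usually relies
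on distinct frequencies, see e.g.\ \citet{CG18}. That feedback from an
aggregate signal can cool finitely many particles, in spite of
Liouville's theorem, is the principle of stochastic cooling
\citep{vdM85}. That a ring of equally spaced charges radiates very
weakly goes back to \citet{Tho03}. As for rates, the decay $t^{-1/2}$ is
known for equilibria with imaginary eigenvalues whose stability is
decided by cubic terms \citep{GZ13}, which is our case $N=2$. In
Hamiltonian chains, energy can leak at rates whose exponents grow with
the distance to the damper \citep{CEW17,EW20}, whereas here every node
is adjacent to the damper. To our knowledge, the exponent $1/(2N-2)$
and the almost sure selection of the polygon are new.

Section~\ref{sec:tools} collects two tools. Section~\ref{sec:main}
introduces the model and proves convergence, with the upper bound on the
error. Section~\ref{sec:law} derives the exact law for harmonic nodes,
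and Section~\ref{sec:example} gives an example. Four lemmas are proved
in the Appendix.

\section{Mathematical tools}\label{sec:tools}

On $\C^N$ we write $(a,v)=\sum\bar a_jv_j$ and
$\langle a,v\rangle=\re(a,v)$. Powers of vectors are taken entrywise,
with $a^0=(1,\dots,1)$. The gradient of $u:\C\to\R$ is
$\nabla u=2\,\partial u/\partial\bar x$. Smooth means $C^\infty$. The
positive constants $c$ and $C$ may change from line to line, and may
depend on $N$.

\subsection{Power sums}

For $k\ge1$, let
\[
p_k(a)=\sum_{j=1}^Na_j^k,\qquad
\Sigma_k=\{a\in\C^N:\ \abs a=1,\ p_1(a)=\dots=p_k(a)=0\}.
\]

\begin{Lemma}\label{lem:power}
The set $\Sigma_N$ is empty, and $\Sigma_{N-1}$ consists of the unit
vectors whose entries form a regular $N$-gon centered at $0$. For
$1\le k\le N-1$, the set $\Sigma_k$ is a compact manifold, and its
quotient $Q_k$ by the rotations $a\mapsto e^{i\theta}a$ is a complex
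manifold of dimension $N-k-1$. At $a\in\Sigma_k$ the vectors
$\bar a^0,\dots,\bar a^{k-1}$ are independent over $\C$ and orthogonal
to $a$, and the tangent space of $Q_k$ is the Hermitian complement of
$a,\bar a^0,\dots,\bar a^{k-1}$.
\end{Lemma}

\begin{proof}
Let the nonzero entries of $a\in\Sigma_k$ take the distinct values
$\zeta_1,\dots,\zeta_d$, with multiplicities $n_1,\dots,n_d$. If
$d\le k$, the equations $\sum_\nu n_\nu\zeta_\nu^l=0$, $l=1,\dots,d$,
contradict the invertibility of a Vandermonde matrix. So $d>k$. This
gives $\Sigma_N=\emptyset$ and the independence. Since
$dp_l(a)v=l(\bar a^{l-1},v)$ and $(\bar a^{l-1},a)=p_l(a)$, the
statements on manifolds follow from the holomorphic implicit function
theorem. By Newton's identities, $p_1=\dots=p_{N-1}=0$ means that the
$a_j$ are the roots of a polynomial $\zeta^N-\mathrm{const}$.
\end{proof}

\subsection{The \L ojasiewicz inequality}

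Let $\phi$ be a real analytic function on a compact real analytic
Riemannian manifold, and let $\phi_*\in\R$. Then there are
$\mu\in[1/2,1)$ and $C$ such that
\begin{equation}\label{eq:loj}
\abs{\phi-\phi_*}^\mu\le C\abs{\nabla\phi}
\end{equation}
wherever $\abs{\phi-\phi_*}$ is small enough \citep{Loj63}.

\section{Main Results}\label{sec:main}

In this Section we define the network, check that its virtual system
cannot explain synchronization, and prove that it converges anyway.

\subsection{Lossless nodes in a contracting medium}

Let $x_j\in\C$ and $z\in\R$. We study the following instance of
(\ref{eq:RS}):
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_j&=i\,\omega(\abs{x_j}^2)\,x_j+i\,z\,\nabla u(x_j),
\qquad j=1,\dots,N,\\
\dot z&=-\gamma z+\sum_{j=1}^Nh(x_j),
\qquad h(x)=\omega(\abs x^2)\,\langle\nabla u(x),ix\rangle .
\end{aligned}
\end{equation}
Here $\gamma>0$, and the \emph{coupling} $u:\C\to\R$ is smooth. The
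frequency $\omega$ is smooth and positive, with $\omega(0)=1$ and
$\int_0^\infty\omega=\infty$. The nodes are \emph{harmonic} if
$\omega\equiv1$.

Each node has Hamiltonian $H+zu$, where
$H(x)=\frac12\int_0^{\abs x^2}\omega$. The medium is contracting, with
rate $\gamma$, for any input. Along solutions,
\begin{equation}\label{eq:energy}
\frac{d}{dt}u(x_j)=h(x_j),\qquad
\dot E=-\gamma z^2,\quad\text{where } E=\sum_jH(x_j)+\frac{z^2}2 .
\end{equation}
So energy is lost only in the medium, and all solutions exist and are
bounded for $t\ge0$. We write $x=(x_1,\dots,x_N)$ and $X=(x,z)$.

\begin{Theorem}\label{thm:liouville}
Let $z(t)$ be any continuous signal, and let $y_*(t)$, $t\ge0$, solve
the virtual system $\dot y=i\omega(\abs y^2)y+iz(t)\nabla u(y)$. The
initial states $y(0)$ for which $\abs{y(t)-y_*(t)}\to0$ form a set of
zero area.
\end{Theorem}

\begin{proof}
The virtual system preserves area. Hence the initial states with
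$\abs{y(t)-y_*(t)}\le\delta$ for all $t\ge T$ have area at most
$\pi\delta^2$. These sets increase with $T$. Let $T\to\infty$ and then
$\delta\to0$.
\end{proof}

By Fubini's theorem, two or more nodes driven by a prescribed signal
fail to synchronize from almost every initial condition. This remains
true if the signal is a recording of the medium of a population that did
synchronize.

\subsection{Convergence for any number of nodes}

\begin{Definition}\label{def:rich}
Let $c_k=\frac1{k!}\frac{\partial^ku}{\partial x^k}(0)$ be the
coefficient of $x^k$ in the Taylor series of $u$ in $x$ and $\bar x$.
The coupling $u$ is \emph{rich} if: i) $c_k\neq0$ for all $k\ge1$; ii)
for every $N$ and every nonzero $a\in\C^N$, the function
$t\mapsto\sum_ju\big(a_je^{i\omega(\abs{a_j}^2)t}\big)$ is not constant.
\end{Definition}

Section~\ref{sec:example} gives an explicit rich coupling. The following
lemma, proved in the Appendix, shows that richness is typical.

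\begin{Lemma}\label{lem:generic}
For each $\omega$, the rich couplings form a residual, hence dense,
subset of $C^\infty(\C,\R)$, with the topology of locally uniform
convergence of all derivatives.
\end{Lemma}

\begin{Theorem}\label{thm:global}
Let $u$ be rich. For every $N\ge2$, the origin is globally
asymptotically stable for (\ref{eq:model}), and every solution satisfies
\[
\abs{X(t)}=O\big(t^{-1/(2N-2)}\big)\quad\text{as } t\to+\infty .
\]
\end{Theorem}

\begin{proof}
Convergence follows by the argument of \citet{JQ78}. On a solution with
$z\equiv0$ the nodes move freely and $\sum h(x_j)\equiv0$. Then
$\sum u(x_j)$ is constant by (\ref{eq:energy}), so $x=0$ by richness.
LaSalle's principle applies.

For the rate we compare damped and free motions, as \citet{Har89} did
for linear equations. Let $X(0)=(a,z(0))$ be small, and let $\norm z$ be
the norm of $z$ in $L^2(0,2\pi)$. By Gronwall's inequality,
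\begin{equation}\label{eq:gronwall}
x_j(t)=a_je^{i\omega(\abs{a_j}^2)t}+O(\norm z),\qquad 0\le t\le2\pi .
\end{equation}
Fix $1\le k\le N$. The Taylor polynomial of degree $k$ of
$h(a_je^{i\omega(\abs{a_j}^2)t})$ in $a_j,\bar a_j$ is a combination of
the functions $t^me^{ilt}$ with $0\le m\le k$ and $\abs l\le k$. Its
only term with $l=k$ is $ikc_ka_j^ke^{ikt}$. These functions are
linearly independent, so some $\chi\in C_c^\infty(0,2\pi)$ has integral
$1$ against $e^{ikt}$ and $0$ against the others. Integrating the medium
equation against $\chi$ gives
\[
\int_0^{2\pi}(\gamma\chi-\dot\chi)\,z\,dt
=ikc_kp_k(a)+O\big(\abs a^{k+1}+\norm z\big).
\]
Thus $\abs{p_k(a)}\le C\norm z+C\abs a^{k+1}$. Since $\Sigma_N$ is
empty, compactness and homogeneity give $\abs{p_k(a)}\ge c\abs a^k$ for
at least one $k\le N$. For small $a$ it follows that
$\abs a^N\le C\norm z$.

The medium equation and (\ref{eq:gronwall}) also give
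$z(t)=e^{-\gamma t}z(0)+O(\abs a+\norm z)$, so
$\abs{z(0)}\le C(\abs a+\norm z)$. Therefore
$\abs{X(0)}^N\le C\norm z$. Near the origin $E$ is comparable to
$\abs X^2$, so the energies $E_n=E(2\pi n)$ of any nonzero solution
eventually satisfy $E_{n+1}\le E_n-cE_n^N$. Then
$E_{n+1}^{1-N}\ge E_n^{1-N}+c$, and $E_n=O(n^{-1/(N-1)})$.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item Neither $u$ nor $\gamma$ depends on $N$, and there is no threshold
on the coupling strength, since nonzero multiples of a rich coupling are
rich.
\item Nonlinearity is essential. For harmonic nodes and linear $u$, all
distances $\abs{x_j-x_l}$ are constant.
\item The common limit can be made to move. If a smooth reference
$\zeta(t)$ is broadcast and (\ref{eq:model}) is imposed on $x_j-\zeta$,
the nodes still preserve area, and they all converge to $\zeta(t)$.
\end{itemize}

\section{Emergent properties of harmonic networks}\label{sec:law}

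From now on $\omega\equiv1$. For integers $\abs l\ge2$ and $k\ge2$, set
\begin{equation}\label{eq:constants}
Z_l=\gamma+il\left(1-\frac{4N\abs{c_1}^2}{l^2-1}\right),\qquad
\alpha_k=\frac{ikc_k}{Z_k},\qquad
\beta_k=\frac{4\pi k^2\abs{c_k}^2}{Z_k}.
\end{equation}
For a rich coupling, $b_k:=\re\beta_k$ is positive.

\begin{Theorem}\label{thm:law}
Consider (\ref{eq:model}) with $N\ge2$ harmonic nodes and a rich
coupling.
\begin{enumerate}
\item Solutions with $x_1(0)=\dots=x_N(0)$ converge exponentially. Every
other solution has an \emph{index} $m\in\{2,\dots,N\}$ such that
$t^{1/(2m-2)}\abs{x(t)}$ has a finite positive limit, and
\begin{equation}\label{eq:medium}
z(t)=2\re\big(\alpha_mp_m(x(t))\big)+O\big(\abs{x(t)}^{m+1}\big).
\end{equation}
\item For Lebesgue almost every initial condition the index is $N$.
\item If the index is $N$ then, after relabeling the nodes,
\begin{align*}
x_j(t)&=(\kappa_Nt)^{-\frac1{2N-2}}
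\left(e^{i\vartheta(t)}e^{2\pi ij/N}+o(1)\right),\\
z(t)&=(\kappa_Nt)^{-\frac N{2N-2}}
\left(2N\re\big(\alpha_Ne^{iN\vartheta(t)}\big)+o(1)\right),
\end{align*}
where $\dot\vartheta=1+O(1/t)$ and
\[
\kappa_N=\frac{4\gamma N^3(N-1)\abs{c_N}^2}{\abs{Z_N}^2}.
\]
\end{enumerate}
\end{Theorem}

The proof has three parts. We first compute the motion over one period
when the medium carries no low harmonics. We then show that the low
harmonics form a hierarchy of fast variables, which follow the slow
ones. Finally we study the slow motion of the shape $x/\abs x$.

\subsection{The network over one period}

Let $F$ be the time-$2\pi$ map of (\ref{eq:model}). For an initial state
$X=(a,z(0))$ put $r=\abs X$. Since $E=r^2/2$, the norm $r$ does not
increase along solutions. We identify $\C^N$ with $\C^N\times\{0\}$.

The synchronous subspace $\Sy=\{x_1=\dots=x_N\}\subset\C^N\times\R$ is
invariant and has real dimension $3$. Its orthogonal complement is
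$\Sy^\perp=\{p_1=0,\ z=0\}$. Both are invariant for the linearized
system
\[
\dot x_j=ix_j+2i\bar c_1z,\qquad
\dot z=-\gamma z+2\re\big(ic_1p_1(x)\big).
\]
Its time-$2\pi$ map $F_0=DF(0)$ is the identity on $\Sy^\perp$. On $\Sy$
it has norm less than $1$, because the energy identity still holds and
$z\equiv0$ forces $p_1=0$.

Define, for a small $r_0$,
\[
\xi_l(X)=\frac1{2\pi}\int_0^{2\pi}z(t)e^{-ilt}dt,\qquad
M_k=\{\abs X<r_0:\ \xi_0=\xi_1=\dots=\xi_k=0\}.
\]
A solution of the linearized system with $\xi_0=\xi_1=0$ is
$2\pi$-periodic. Hence the differential of $(\xi_0,\xi_1)$ at the
origin, which vanishes on $\Sy^\perp$, maps $\Sy$ isomorphically onto
$\R\times\C$. In particular, $M_1$ is a manifold tangent to $\Sy^\perp$.
The sets $M_k$ need not be invariant.

\begin{Lemma}\label{lem:period}
For $2\le k\le N$ and $X\in M_{k-1}$,
\begin{align}
&\norm{z-2\re\big(\alpha_kp_k(a)e^{ikt}\big)}=O(r^{k+1}),
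\label{eq:zk}\\
&F(X)-X=-\beta_k\,p_k(a)\,\bar a^{k-1}+O(r^{2k}).\label{eq:Fk}
\end{align}
\end{Lemma}

\begin{proof}
Let $u_l(x)$ be the $l$-th Fourier coefficient of $t\mapsto u(xe^{it})$.
Taylor's formula gives, for each $k\ge1$,
\begin{equation}\label{eq:taylor}
u_k(x)=c_kx^k+O(\abs x^{k+1}),\qquad
\sum_{\abs l\ge k}\abs{u_l(x)}^2=O(\abs x^{2k}).
\end{equation}
By variation of constants, on $[0,2\pi]$,
\begin{equation}\label{eq:duhamel}
\begin{aligned}
x_j(t)-a_je^{it}&=i\int_0^te^{i(t-s)}z(s)\nabla u(x_j(s))\,ds\\
&=2i\bar c_1\int_0^te^{i(t-s)}z(s)\,ds+O(r\norm z).
\end{aligned}
\end{equation}
The medium equation therefore reads
\begin{equation}\label{eq:closed}
\dot z+\gamma z=\frac d{dt}\sum_ju(a_je^{it})
-4N\abs{c_1}^2\int_0^t\cos(t-s)z(s)\,ds+O(r\norm z).
\end{equation}
Since $\xi_0=0$, the first identity in (\ref{eq:energy}) gives
\begin{equation}\label{eq:dz}
z(2\pi)-z(0)=\sum_j\big[u(x_j(2\pi))-u(a_j)\big].
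\end{equation}
Since $\xi_{\pm1}=0$, the functions $\int_0^te^{\pm i(t-s)}z(s)ds$
vanish at both ends of $[0,2\pi]$. So (\ref{eq:dz}) is $O(r\norm z)$,
and for $\abs l\ge2$ the $l$-th Fourier coefficients of these functions
are $\xi_l/(i(l\mp1))$. Taking Fourier coefficients in (\ref{eq:closed})
now yields, uniformly in $\abs l\ge2$,
\[
Z_l\,\xi_l=il\sum_ju_l(a_j)+O(r\norm z).
\]
We have $\abs{Z_l}\ge c\abs l$, and $\xi_l=0$ for $\abs l<k$. By
Parseval's identity and (\ref{eq:taylor}),
$\norm z\le Cr^k+Cr\norm z$. Hence $\norm z=O(r^k)$, and the same
relations then give (\ref{eq:zk}).

Next, by (\ref{eq:duhamel}),
\[
x_j(2\pi)-a_j=i\int_0^{2\pi}z(t)\,e^{-it}\nabla u(a_je^{it})\,dt
+O(\norm z^2).
\]
Replace $\nabla u$ by its Taylor polynomial of degree $k-1$, at a cost
$O(r^{2k})$. The factor multiplying $z$ then has frequencies between
$-k$ and $k-2$. Only $-k$ contributes, through the term
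$2k\bar c_k\bar a_j^{k-1}e^{-ikt}$. The result is
$4\pi ik\bar c_k\xi_k\bar a_j^{k-1}+O(r^{2k})$. As
$\xi_k=\alpha_kp_k(a)+O(r^{k+1})$, this is the node part of
(\ref{eq:Fk}).

Inserting it in (\ref{eq:dz}) gives
$z(2\pi)-z(0)=O(r^k\abs{p_{k-1}(a)}+r^{2k})$. Finally
$p_{k-1}(a)=O(r^k)$ on $M_{k-1}$. For $k=2$ this is the tangency of
$M_1$ to $\Sy^\perp$. For $k>2$ it follows from $\xi_{k-1}=0$ and from
(\ref{eq:zk}) with $k-1$ in place of $k$.
\end{proof}

\subsection{A hierarchy of time scales}

Let $\Sigma_0$ be the unit sphere of $\C^N\times\R$. In the polar
coordinates $(r,X/r)\in[0,r_0)\times\Sigma_0$, the map $F$ extends
smoothly to $r=0$. A prime will denote the image under $F$, and a
subscript $n$ the $n$-th iterate.

Fix $1\le k\le N-1$. For $\sigma\in\Sigma_k$ let
$\phi(\sigma)=\abs{p_{k+1}(\sigma)}^2$, and let $V(\sigma)$ be the
orthogonal projection of $-\beta_{k+1}p_{k+1}(\sigma)\bar\sigma^k$ on
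the tangent space of $\Sigma_k$. Both $\phi$ and $V$ descend to $Q_k$.
The gradient of $\abs{p_{k+1}}^2$ in $\C^N$ is
$2(k+1)p_{k+1}\bar\sigma^k$, and the tangent space of $Q_k$ is a complex
subspace. Hence the field induced on $Q_k$ is
\begin{equation}\label{eq:gradient}
V_Q=-\frac{\beta_{k+1}}{2(k+1)}\,\nabla\phi .
\end{equation}
Here and below, $\nabla\phi$ is the gradient on $Q_k$. The three lemmas
of this subsection are proved in the Appendix.

\begin{Lemma}\label{lem:form}
Near $\{0\}\times\Sigma_k$ there are smooth coordinates $(r,\sigma,y)$,
with $\sigma\in\Sigma_k$ and $y=(y_1,\dots,y_k)\in\Sy\times\C^{k-1}$,
such that $X=r\sigma+O(r^2+r\abs y)$ and, for $r>0$ and $l\le k$, the
set $M_l$ is given by $y_1=\dots=y_l=0$. With $w=(\log r,\sigma)$, the
map $F$ takes the form
\begin{equation}\label{eq:form}
\begin{aligned}
y_m'&=y_m+\sum_{l=1}^kr^{2l-2}A_{ml}\,y_l+r^{2k}B_m,\\
w'&=w+\sum_{l=1}^kr^{2l-2}G_l\,y_l+r^{2k}Y(r,\sigma).
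\end{aligned}
\end{equation}
The coefficients are smooth in $(r,\sigma,y)$ up to $r=0$. We have
$G_l=0$ on $\{r=0,\ y=0\}$, and
$Y(0,\sigma)=(-b_{k+1}\phi(\sigma),V(\sigma))$. Moreover, there are
$\Gamma,c>0$ such that, with $\abs\eta_j=\sum_{l\le j}\Gamma^l\abs{\eta_l}$,
\begin{equation}\label{eq:lyap}
\sum_{m\le j}\Gamma^m\Big|\eta_m+\sum_{l\le j}r^{2l-2}A_{ml}\eta_l\Big|
\le\abs\eta_j-c\sum_{l\le j}r^{2l-2}\abs{\eta_l}
\end{equation}
for all vectors $\eta$, all $j\le k$, and all small $r$ and $y$.
\end{Lemma}

Say that a nonzero orbit \emph{reaches stage $k$} if the distance from
$X_n/r_n$ to $\Sigma_k$ tends to zero. By Theorem~\ref{thm:global},
$r_n\to0$. So such an orbit eventually stays in the above coordinates,
with $y_n\to0$.

\begin{Lemma}\label{lem:slave}
Along an orbit that reaches stage $k$, we have
$\abs{y_l}=O(r^{2(k+1-l)})$ for $l=1,\dots,k$.
\end{Lemma}

Along such an orbit $G_l=O(r)$ and $r^{2l-2}y_l=O(\tau)$, where
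$\tau=r^{2k}$. Thus (\ref{eq:form}) and (\ref{eq:gradient}) give
\begin{equation}\label{eq:reduced}
\begin{gathered}
\log(r'/r)=-\tau\big(b_{k+1}\phi+O(r)\big),\qquad
\sigma'-\sigma=\tau\big(V+O(r)\big),\\
\phi'-\phi=-\tau\Big(\frac{b_{k+1}}{2(k+1)}\abs{\nabla\phi}^2+O(r)\Big).
\end{gathered}
\end{equation}
Say that the orbit \emph{stops at stage $k$} if, in addition,
$\phi_n=\phi(\sigma_n)$ tends to a limit $\phi_*>0$. In that case
$1/\tau_{n+1}-1/\tau_n\to2kb_{k+1}\phi_*$, so
\begin{equation}\label{eq:rate}
r_n^{-2k}\sim2k\,b_{k+1}\phi_*\,n,\qquad\sum_n\tau_n=\infty .
\end{equation}

\begin{Lemma}\label{lem:null}
If $k\le N-2$, the initial conditions whose orbits stop at stage $k$
form a set of Lebesgue measure zero.
\end{Lemma}

The reason is complex analytic. Since $p_{k+1}$ is holomorphic, the
Hessian of $\phi$ has negative trace at every critical point where
$\phi>0$, unless $Q_k$ has dimension zero. Every such point is therefore
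unstable for (\ref{eq:gradient}).

\subsection{Selection of the polygon}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Solutions in $\Sy$ tend to the origin, and they do so exponentially
because $F_0$ has norm less than $1$ on $\Sy$. Any other solution stays
outside $\Sy$. Write $X=X^\parallel+X^\perp$, with
$X^\parallel\in\Sy$ and $X^\perp\in\Sy^\perp$. Since $DF=F_0+O(r)$ and
$\Sy$ is invariant, there is $\rho<1$ such that
\[
|(X')^\perp|\ge(1-Cr)|X^\perp|,\qquad
|(X')^\parallel|\le\rho|X^\parallel|+Cr|X^\perp|
\]
for small $r$. As $r_n\to0$, we get $|X_n^\parallel|/|X_n^\perp|\to0$.
So the orbit reaches stage $1$.

Suppose that it reaches stage $k$. We claim that $\phi_n$ converges. Fix
$\delta>\liminf\phi_n$. If $n$ is large and $\phi_n\ge\delta$, then
(\ref{eq:reduced}) gives $r_{n+1}-r_n\le-c\delta\tau_nr_n$ and
$\phi_{n+1}-\phi_n\le C\tau_nr_n$. So, for a suitable constant $K$, the
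quantity $\phi_n+Kr_n$ does not increase at such steps. Now
$\phi_n<\delta$ infinitely often, $\phi_{n+1}-\phi_n\to0$, and
$r_n\to0$. Hence $\limsup\phi_n\le\delta$, which proves the claim.

If the limit is zero, the orbit reaches stage $k+1$ by compactness.
Since $\Sigma_N$ is empty, the orbit must stop at some stage
$k\le N-1$. Put $m=k+1$. Then (\ref{eq:rate}) gives the order of decay
of $r_n$, and Lemma~\ref{lem:null} gives the second statement.

For $0\le t\le2\pi$, the value $z(t)$ is a smooth function of $t$ and of
the initial point $(r,\sigma,y)$. On $\{y_1=\dots=y_{l-1}=0\}$ its $L^2$
norm is $O(r^l)$, trivially for $l=1$ and by (\ref{eq:zk}) for
$2\le l\le m$. Its Taylor coefficients in $r$ of order less than $l$
therefore vanish there. In the same way, the estimate (\ref{eq:zk})
holds uniformly in $t$ on $\{y=0\}$. Setting $y_1,\dots,y_k$ to zero one
after another, we obtain
\[
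z(t)=2\re\big(\alpha_mr^mp_m(\sigma)e^{imt}\big)
+O\Big(r^{m+1}+\sum_{l<m}r^l\abs{y_l}\Big).
\]
Along our orbit the error is $O(r^{m+1})$, by Lemma~\ref{lem:slave}.
Also $x(2\pi n+t)=r_n\sigma_ne^{it}+O(r_n^2)$, by (\ref{eq:gronwall}).
This gives (\ref{eq:medium}) and completes the first statement.

Finally let $m=N$. By Lemma~\ref{lem:power}, $\Sigma_{N-1}$ is a finite
union of disjoint circles, on which $\phi=N^{2-N}$. The steps of
$\sigma_n$ are $O(1/n)$, so $\sigma_n$ eventually stays on one circle.
After relabeling, its entries are $N^{-1/2}e^{i\theta_n}e^{2\pi ij/N}$,
with $\theta_{n+1}-\theta_n=O(1/n)$. Let $\vartheta(t)-t$ smoothly
interpolate the values $\theta_n$ at $t=2\pi n$. By (\ref{eq:rate}), the
radius $R=r/\sqrt N$ satisfies
\[
R^{-(2N-2)}\sim N^{N-1}(2N-2)\,b_N\,N^{2-N}\,\frac t{2\pi}=\kappa_Nt .
\]
This gives the formula for $x_j$, and (\ref{eq:medium}) gives the one
for $z$.
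\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item Almost surely, every distance $\abs{x_j-x_l}$ with $j\ne l$ has
the exact order $t^{-1/(2N-2)}$. So the exponent in
Theorem~\ref{thm:global} cannot be improved.
\item Smaller indices do occur. If $N=md$ with $m\ge2$, and the nodes
start in $m$ groups of $d$ equal states, then rescaling $z$ gives an
$m$-node network with coupling $\sqrt d\,u$. Almost every such initial
condition has index $m$.
\end{itemize}

\section{An example}\label{sec:example}

Take $u(x)=e^{\re x}$ and write $x_j=q_j-i\dot q_j$. The harmonic
network becomes
\begin{equation}\label{eq:example}
\ddot q_j+q_j=-z\,e^{q_j},\qquad
\dot z=-\gamma z+\sum_{j=1}^Ne^{q_j}\dot q_j .
\end{equation}
From $u=e^{x/2}e^{\bar x/2}$ we get $c_k=1/(2^kk!)$ and
\[
u_k(x)=x^kg_k(\abs x),\qquad
g_k(R)=\sum_{n\ge0}\frac{R^{2n}}{2^{k+2n}\,n!\,(k+n)!}.
\]
Let $a\ne0$ and $R=\max_j\abs{a_j}$. Since $g_k$ is positive and
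increasing,
\[
\frac{\sum_ju_k(a_j)}{R^kg_k(R)}=\sum_{\abs{a_j}=R}(a_j/R)^k+o(1)
\quad\text{as }k\to\infty .
\]
By Dirichlet's simultaneous approximation theorem, there are arbitrarily
large $k$ for which all terms of the last sum are close to $1$. So
$\sum_ju(a_je^{it})$ is not constant, and $u$ is rich.

Thus every solution of (\ref{eq:example}) comes to rest, for all $N\ge2$
and $\gamma>0$, and Theorem~\ref{thm:law} holds with
\[
\kappa_N=\frac{4\gamma N^3(N-1)}
{4^N(N!)^2\left[\gamma^2+N^2\left(1-\frac N{N^2-1}\right)^2\right]} .
\]
For instance, let $\gamma=1$. Two nodes almost surely approach
antiphase, with amplitude $(9t/26)^{-1/2}$. Three nodes almost surely
approach a spacing of a third of a period, with amplitude
$(6t/289)^{-1/4}$.

\section{Concluding remarks}

A quorum-sensing network can converge globally, for every population
size, although its nodes preserve area under every input. By
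Theorem~\ref{thm:liouville}, such convergence requires the nodes to act
on the medium as well as to respond to it. For harmonic nodes with a
rich coupling, each added node lowers the almost sure decay exponent,
and both the frequency and the decay exponent of the medium determine
$N$.

Our results assume exactly identical, noise-free, planar nodes. For
anharmonic nodes we have proved only the upper bound of
Theorem~\ref{thm:global}. A frequency that depends on amplitude shears
the polygon, and we leave open the almost sure rate in that case.

\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:generic}}

Each condition $c_k\ne0$ is open and dense. Fix $N$ and $a\ne0$, and put
\[
S_u(a,t)=\sum_j\left[u\big(a_je^{i\omega(\abs{a_j}^2)t}\big)-u(a_j)\right].
\]
Let $R=\max\abs{a_j}$. Let $\chi$ be a smooth radial function that
equals $1$ at radius $R$ and $0$ at all smaller radii $\abs{a_j}$. For
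$u=\chi\re x^k$ we have
$S_u(a,t)=\re\big(s_k(e^{ik\omega(R^2)t}-1)\big)$, where
$s_k=\sum_{\abs{a_j}=R}a_j^k$. By Dirichlet's theorem, $s_k\neq0$ for
infinitely many $k$. So the linear map $u\mapsto S_u(a,\cdot)$ has
infinite rank.

We can therefore choose functions $v_1,\dots,v_{2N+1}$ and times
$t_1,\dots,t_{2N+1}$ such that the matrix
$\big(S_{v_m}(\tilde a,t_l)\big)$ is invertible for all $\tilde a$ in a
closed ball $B$ around $a$. Given any $u$, the coupling
$u+\sum\lambda_mv_m$ can violate condition ii) at $\tilde a\in B$ only
if $\lambda$ equals a certain smooth function of $\tilde a$. The image
of $B\subset\R^{2N}$ under this function is a null subset of
$\R^{2N+1}$. Hence the couplings satisfying ii) on $B$ are dense. They
form an open set, since $B$ is compact. Countably many such balls cover
$\C^N\setminus\{0\}$ for each $N$, and Baire's theorem applies. \qed

\subsection*{Proof of Lemma~\ref{lem:form}}

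\emph{Straightening the sets $M_l$.} In polar coordinates, the function
$(\xi_0,\xi_1)/r$ is smooth up to $r=0$. On $\{0\}\times\Sigma_0$ it has
$0$ as a regular value, with zero set $\Sigma_1$. So $M_1\setminus\{0\}$
extends to a manifold with boundary $\{0\}\times\Sigma_1$, on which $r$
has no critical points. Suppose that this holds for $M_{l-1}$, with
$2\le l\le N-1$. By (\ref{eq:zk}), the function $\xi_l/r^l$ is smooth on
that manifold and equals $\alpha_lp_l$ on its boundary. By
Lemma~\ref{lem:power}, $0$ is a regular value of $p_l$ on
$\Sigma_{l-1}$. So the same holds for $M_l$, after decreasing $r_0$.

A partition of unity gives a vector field tangent to all these nested
manifolds, along which $r$ has derivative $1$. Its flow gives
diffeomorphisms $\Theta_r$ of $\Sigma_0$, smooth in $r$ and with
$\Theta_0$ the identity, such that $r\Theta_r(s)\in M_l$ exactly when
$s\in\Sigma_l$ (for $r>0$). Write $X=r\Theta_r(s)$. For
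$s\in\Sigma_{l-1}$ and $2\le l\le N$, equation (\ref{eq:Fk}) becomes
\begin{equation}\label{eq:polar}
\begin{aligned}
\log(r'/r)&=r^{2l-2}\left(-b_l\abs{p_l(s)}^2+O(r)\right),\\
s'-s&=r^{2l-2}\left(-\beta_lp_l(s)\bar s^{\,l-1}
+b_l\abs{p_l(s)}^2s+O(r)\right).
\end{aligned}
\end{equation}
The maps $\Theta_r$ affect only the error terms, because they are
$O(r)$-close to the identity in $C^1$ and $r'-r=O(r^{2l-1})$.

\emph{The coordinates.} For $s$ near $\Sigma_k$, put $s^{(0)}=s$ and let
$s^{(l)}$ be the point of $\Sigma_l$ nearest to $s^{(l-1)}$. Let $y_1$
be the orthogonal projection of $s$ on $\Sy$, let $y_l=p_l(s^{(l-1)})$
for $2\le l\le k$, and let $\sigma=s^{(k)}$. Each map
$s^{(l-1)}\mapsto(s^{(l)},y_l)$ is a diffeomorphism from a neighborhood
of $\Sigma_l$ in $\Sigma_{l-1}$ onto a neighborhood of
$\Sigma_l\times\{0\}$. So $(\sigma,y)$ are coordinates, in which
$\Sigma_l=\{y_1=\dots=y_l=0\}$.

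At $\sigma\in\Sigma_k$, let $e_l\neq0$ be the component of
$\bar\sigma^{l-1}$ that is Hermitian-orthogonal to
$\bar\sigma^0,\dots,\bar\sigma^{l-2}$. There is an orthogonal splitting
\[
T_\sigma\Sigma_0=\Sy\oplus\C e_2\oplus\dots\oplus\C e_k
\oplus T_\sigma\Sigma_k ,
\]
and $T_\sigma\Sigma_l$ is obtained by deleting the first $l$ summands.
The differentials of the nearest point maps at $\sigma$ are orthogonal
projections. Hence $d\sigma$ is the projection on the last summand, and
$dy_l$ vanishes on all summands but the $l$-th. Also
$dy_l(\eta e_l)=l\abs{e_l}^2\eta$ for $l\ge2$ and $\eta\in\C$.

\emph{The expansion.} The displacement $D=(w'-w,\,y'-y)$ is a smooth
function of $(r,\sigma,y)$. For $1\le l\le k+1$, its restriction to
$\{y_1=\dots=y_{l-1}=0\}$ equals $r^{2l-2}D_l$ with $D_l$ smooth. This
is trivial for $l=1$, and follows from (\ref{eq:polar}) otherwise.
Setting $y_1,\dots,y_k$ to zero one after another gives
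\[
D=\sum_{l=1}^kr^{2l-2}
\big[D_l(y_l,y_{l+1},\dots,y_k)-D_l(0,y_{l+1},\dots,y_k)\big]
+r^{2k}D_{k+1},
\]
where the arguments $r,\sigma$ are omitted. Each bracket is a smooth
matrix times $y_l$, and at $y=0$ this matrix is
$\partial D_l/\partial y_l$. This proves (\ref{eq:form}), and
(\ref{eq:polar}) with $l=k+1$ gives $Y(0,\sigma)$.

We now evaluate the matrices at $r=0$, $y=0$. For $l=1$, the map at
$r=0$ is $s\mapsto F_0s/\abs{F_0s}$, with $r'/r=\abs{F_0s}$. So
$I+A_{11}=F_0|_\Sy$, while $G_1$ and the $A_{m1}$ with $m>1$ vanish. For
$l\ge2$ we have $p_l=y_l$ on $\Sigma_{l-1}$. By (\ref{eq:polar}),
$\partial D_l/\partial y_l$ sends $\eta$ to the tangent vector
$-\beta_l\eta\bar\sigma^{l-1}$, with no radial component. This vector
lies in the first $l$ summands. Hence
\[
G_l=0,\qquad A_{ml}=0\ \ (m>l),\qquad A_{ll}=-l\beta_l\abs{e_l}^2 .
\]

Since $\re\beta_l>0$ and $\Sigma_k$ is compact, there is $c_0>0$ such
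that
\[
\abs{\eta_l+r^{2l-2}A_{ll}\eta_l}\le(1-c_0r^{2l-2})\abs{\eta_l},
\qquad l=1,\dots,k,
\]
for small $r$ and $y$. The off-diagonal terms in column $l$ contribute
at most
$r^{2l-2}\abs{\eta_l}\sum_{m\ne l}\Gamma^m\norm{A_{ml}}$ to the left
side of (\ref{eq:lyap}). Choose $\Gamma$ so large that the part of this
sum with $m<l$ is at most $c_0\Gamma^l/3$. Then shrink the neighborhood
until the part with $m>l$ obeys the same bound. This proves
(\ref{eq:lyap}). \qed

\subsection*{Proof of Lemma~\ref{lem:slave}}

We use downward induction on $j=k,\dots,1$. Assume the bound for all
$l>j$, so that $r^{2l-2}\abs{y_l}=O(r^{2k})$ for those $l$. Put
$L=\abs y_j$ and $W=\sum_{l\le j}r^{2l-2}\abs{y_l}$. By (\ref{eq:form})
and (\ref{eq:lyap}),
\[
L'\le L-cW+Cr^{2k},\qquad\abs{\log(r'/r)}\le C(W+r^{2k}).
\]
Let $d=2(k+1-j)$. Since $L'\to0$ along the orbit, eventually
\[
L'\,(r/r')^d\le L'+CL'(W+r^{2k})\le L-\tfrac c2W+Cr^{2k}.
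\]
Also $W\ge cr^{2j-2}L$. Therefore $\ell=L/r^d$ satisfies
\[
\ell'\le\ell-r^{2j-2}(c\ell-C).
\]
So $\ell$ can increase only when $\ell<C/c$, and then by at most $C$. It
is bounded, which gives the estimate for $y_j$. \qed

\subsection*{Proof of Lemma~\ref{lem:null}}

We follow the familiar scheme for almost global results, in which
convergence to a critical point is combined with a center-stable
manifold argument; see e.g.\ \citet{PRY25}. Here the steps tend to zero
and the fast variables have several time scales, so we prove both parts
directly. The first adapts an argument for perturbed gradient flows
\citep{HT01}, and the last uses the classical method of invariant cones.
Write $\beta=\beta_{k+1}$ and $b=b_{k+1}$.

\emph{Step 1: the shape converges.} Consider an orbit that stops at
stage $k$. Put $\psi_n=\phi_n-\phi_*+Kr_n$ and
$g_n=\abs{\nabla\phi(\sigma_n)}+\sqrt{r_n}$. By (\ref{eq:reduced}), for
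large $K$ and $n$,
\[
\psi_n-\psi_{n+1}\ge c\,\tau_ng_n^2 .
\]
Since $\psi_n\to0$, it is eventually positive, and (\ref{eq:loj}) gives
$\psi_n^\mu\le Cg_n$. By concavity,
\[
\psi_n^{1-\mu}-\psi_{n+1}^{1-\mu}
\ge(1-\mu)\psi_n^{-\mu}(\psi_n-\psi_{n+1})\ge c\,\tau_ng_n .
\]
Thus $\sum\tau_ng_n<\infty$. The steps of the image of $\sigma_n$ in
$Q_k$ are $O(\tau_ng_n)$, so this image converges. Since
$\sum\tau_n=\infty$, its limit is a critical point of $\phi$.

\emph{Step 2: the limit is unstable.} Let $\sigma_*\in\Sigma_k$
represent any critical point with value $\phi_*>0$. Near $\sigma_*$, the
complex manifold $\{p_1=\dots=p_k=0,\ (\sigma_*,a)=1\}$ has a
holomorphic parametrization $a(v)=\sigma_*+v+O(\abs v^2)$, with $v$ in
the tangent space of $Q_k$. This is a chart of $Q_k$, in which
\[
\log\phi=\log\abs{p_{k+1}(a(v))}^2-(k+1)\log\abs{a(v)}^2,\qquad
\abs{a(v)}^2=1+\abs v^2+O(\abs v^3).
\]
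The first term on the right is harmonic in $v$. So the Hessian
$\mathsf H$ of $\phi$ at $v=0$ has
\[
\tr\mathsf H=-4(k+1)(N-k-1)\,\phi_*<0 .
\]
By (\ref{eq:gradient}), the linearization of $V_Q$ is
$-\beta\mathsf H/(2k+2)$. Since $\mathsf H$ is symmetric and
multiplication by $i$ is skew, its real trace is
$-b\tr\mathsf H/(2k+2)>0$. It therefore has an eigenvalue with positive
real part.

Write $\sigma=e^{i\theta}a(v)/\abs{a(v)}$, lift $\theta$ to $\R$, and
from now on let $w=(\log r,\theta,v)$. The derivation of (\ref{eq:form})
applies unchanged, with coefficients periodic in $\theta$. By rotational
symmetry, $Y$ at $r=0$ is a function $Y_0(v)$, and its $v$-component is
$V_Q$. The Jacobian of $w\mapsto r^{2k}Y_0(v)$ at $v=0$ is
$r^{2k}\Lambda$, for a constant matrix $\Lambda$. The plane $\{v=0\}$ is
invariant under $\Lambda$, with eigenvalues $-2kb\phi_*$ and $0$. The
map induced on the quotient by this plane is the linearization of $V_Q$.

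Split vectors as $w=w^++w^-$, where $w^+$ belongs to the eigenvalues of
$\Lambda$ with positive real part and $w^-$ to the others. The first
subspace is nontrivial, and meets $\{v=0\}$ only at zero. Choose
$\lambda>0$ and adapted Euclidean norms on the two subspaces such that,
for small $\tau>0$,
\begin{equation}\label{eq:split}
|(I+\tau\Lambda)w^+|\ge(1+4\lambda\tau)|w^+|,\qquad
|(I+\tau\Lambda)w^-|\le(1+\lambda\tau)|w^-| .
\end{equation}
Put $\abs w=|w^+|+|w^-|$. After multiplying the second norm by a large
constant, we may also assume that
\begin{equation}\label{eq:narrow}
|w^-|\le|w^+|\quad\text{implies}\quad\abs w\le C\abs v .
\end{equation}

\emph{Step 3: the orbits that stay nearby form a null set.} Given
$K\ge1$ and a small $\varepsilon>0$, consider the region
\[
T=\big\{0<r<\varepsilon,\ \abs v<\varepsilon,\
\abs{y_l}\le Kr^{2(k+1-l)}\text{ for all }l\big\}.
\]
Let $\Omega$ be the Borel set of points whose whole forward orbit lies
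in $T$ and satisfies $\sum\tau_n=\infty$. We show that $\Omega$ is null
if $\varepsilon$ is small enough, depending on $\sigma_*$ and $K$.

Take two points of $T$, with difference $(\hat w,\hat y)$, and suppose
that $|\hat w^-|\le|\hat w^+|$. Let $r$ and $\tau$ refer to the first
point, and put $W=\sum_lr^{2l-2}\abs{\hat y_l}$. By (\ref{eq:narrow}),
$\abs{\hat w}\le C\varepsilon$. So along the segment joining the two
points the radius changes by a factor $1+O(\varepsilon)$, and
$r^{2l-2}\abs{y_l}\le2K\tau$. Differentiating (\ref{eq:form}) along this
segment gives
\begin{equation}\label{eq:two}
\begin{aligned}
\abs{\hat y'}_k&\le\abs{\hat y}_k-cW+C_K\tau\abs{\hat w},\\
\abs{\hat w'-(I+\tau\Lambda)\hat w}
&\le C_K\varepsilon\,\big(W+\tau\abs{\hat w}\big),
\end{aligned}
\end{equation}
with $c$ and $C_K$ independent of $\varepsilon$. To see the first line,
apply (\ref{eq:lyap}) at each point of the segment. The terms in which a
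coefficient or a power of $r$ is differentiated are bounded by
$C_K\tau(\abs{\hat w}+\abs{\hat y})$, and
$\tau\abs{\hat y}\le Cr^2W$ is absorbed in $cW$. For the second line,
note that $G_l$ vanishes on $\{r=0,\ y=0\}$ and that
$\partial/\partial\log r=r\,\partial/\partial r$. Hence $G_l$ and its
$w$-derivatives are bounded by $C_K\varepsilon$. The $y$-derivatives of
$G_l$ contribute at most $C_K\tau\abs{\hat y}\le C_Kr^2W$. Finally, the
Jacobian of $r^{2k}Y$ is $\tau(\Lambda+O(\varepsilon))$.

Now define
\[
P=|\hat w^+|-|\hat w^-|-\nu\abs{\hat y}_k,\qquad\nu=\frac\lambda{2C_K},
\]
and take $\varepsilon$ so small that
$C_K\varepsilon\le\min(\nu c,\lambda/2)$. If $P>0$, then (\ref{eq:two})
applies and $\abs{\hat w}\le2|\hat w^+|$. With (\ref{eq:split}), this
gives
\[
P'-P\ge(3\lambda-2C_K\varepsilon-2\nu C_K)\,\tau|\hat w^+|
+(\nu c-C_K\varepsilon)W\ge\lambda\tau P .
\]
If two points of $\Omega$ had $P>0$, we would get $P_n\to\infty$,
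because $\sum\tau_n=\infty$. This contradicts
$P_n\le\abs{\hat w_n}\le C\varepsilon$. Hence each affine subspace on
which $w^-$ and $y$ are constant meets $\Omega$ in at most one point.
These subspaces have positive dimension, so $\Omega$ is null by Fubini's
theorem.

\emph{Step 4: conclusion.} For each integer $K$, countably many of the
charts $\{\abs v<\varepsilon\}$ cover the critical points of $\phi$ with
$\phi>0$. By Step 1, Lemma~\ref{lem:slave} and (\ref{eq:rate}), every
orbit that stops at stage $k$ has an iterate in one of the corresponding
countably many sets $\Omega$. The maps $F^n$ are diffeomorphisms onto
their images, so the preimages of these sets are null. \qed

\begin{thebibliography}{99}

\bibitem[Agrachev and Kazandjian(2026)]{AK26}
Agrachev, A. and Kazandjian, B. (2026). Approximate controllability on
the group of volume-preserving diffeomorphisms. arXiv:2601.16939.

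\bibitem[Agrachev and Sarychev(2019)]{AS20}
Agrachev, A. and Sarychev, A. (2019). Control in the spaces of ensembles
of points. arXiv:1907.00905.

\bibitem[Chittaro and Gauthier(2017)]{CG18}
Chittaro, F. and Gauthier, J.-P. (2017). Asymptotic ensemble
stabilizability of the Bloch equation. arXiv:1704.02822.

\bibitem[Cuneo et~al.(2017)]{CEW17}
Cuneo, N., Eckmann, J.-P. and Wayne, C.~E. (2017). Energy dissipation in
Hamiltonian chains of rotators. arXiv:1702.06464.

\bibitem[Eckmann and Wayne(2019)]{EW20}
Eckmann, J.-P. and Wayne, C.~E. (2019). Decay of Hamiltonian breathers
under dissipation. arXiv:1907.12632.

\bibitem[Garcia-Ojalvo et~al.(2004)]{GES04}
Garcia-Ojalvo, J., Elowitz, M.~B. and Strogatz, S.~H. (2004). Modeling a
synthetic multicellular clock: repressilators coupled by quorum sensing.
\emph{Proc. Natl. Acad. Sci.} 101, 10955.

\bibitem[Grushkovskaya and Zuyev(2013)]{GZ13}
Grushkovskaya, V. and Zuyev, A. (2013). Asymptotic behavior of solutions
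of a nonlinear system in the critical case of $q$ pairs of purely
imaginary eigenvalues. \emph{Nonlinear Anal.} 80, 156.

\bibitem[Haraux(1989)]{Har89}
Haraux, A. (1989). Une remarque sur la stabilisation de certains
syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.} 46, 245.

\bibitem[Huang and Tak\'a\v{c}(2001)]{HT01}
Huang, S.-Z. and Tak\'a\v{c}, P. (2001). Convergence in gradient-like
systems which are asymptotically autonomous and analytic.
\emph{Nonlinear Anal.} 46, 675.

\bibitem[Jurdjevic and Quinn(1978)]{JQ78}
Jurdjevic, V. and Quinn, J.~P. (1978). Controllability and stability.
\emph{J. Differential Equations} 28, 381.

\bibitem[Katriel(2008)]{Kat08}
Katriel, G. (2008). Synchronization of oscillators coupled through an
environment. \emph{Physica D} 237, 2933.

\bibitem[Kazandjian et~al.(2025)]{KPS25}
Kazandjian, B., Pozzoli, E. and Sigalotti, M. (2025). Orbits and
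attainable Hamiltonian diffeomorphisms of mechanical Liouville
equations. arXiv:2509.24960.

\bibitem[Lohmiller and Slotine(1998)]{LS98}
Lohmiller, W. and Slotine, J.-J. (1998). On contraction analysis for
non-linear systems. \emph{Automatica} 34, 683.

\bibitem[{\L}ojasiewicz(1963)]{Loj63}
{\L}ojasiewicz, S. (1963). Une propri\'et\'e topologique des
sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux
D\'eriv\'ees Partielles}, CNRS, Paris, 87.

\bibitem[Polyanskiy et~al.(2025)]{PRY25}
Polyanskiy, Y., Rigollet, P. and Yao, A. (2025). Synchronization of
mean-field models on the circle. arXiv:2507.22857.

\bibitem[Russo(2017)]{Rus17}
Russo, G. (2017). How to desynchronize quorum-sensing networks.
\emph{Phys. Rev. E} 95, 042312.

\bibitem[Russo and Slotine(2010)]{RS10}
Russo, G. and Slotine, J.-J. (2010). Global convergence of
quorum-sensing networks. \emph{Phys. Rev. E} 82, 041919.
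arXiv:1003.5704.

\bibitem[Schwab et~al.(2010)]{SBM12}
Schwab, D.~J., Baetica, A. and Mehta, P. (2010). Dynamical
quorum-sensing and synchronization of nonlinear oscillators coupled
through an external medium. arXiv:1012.4863.

\bibitem[Thomson(1903)]{Tho03}
Thomson, J.~J. (1903). The magnetic properties of systems of corpuscles
describing circular orbits. \emph{Phil. Mag.} 6, 673.

\bibitem[van~der Meer(1985)]{vdM85}
van der Meer, S. (1985). Stochastic cooling and the accumulation of
antiprotons. \emph{Rev. Mod. Phys.} 57, 689.

\bibitem[Wang and Slotine(2005)]{WS05}
Wang, W. and Slotine, J.-J. (2005). On partial contraction analysis for
coupled nonlinear oscillators. \emph{Biol. Cybern.} 92, 38.

\end{thebibliography}

\end{document}
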